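# OML at Native Speed: White-Box Model Protection with Vanishing Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

An **OML** scheme lets the owner of an AI model publish it for local execution and authorize each inference with one permission token. Existing provable approaches either pay a cryptographic cost for every multiplication in the model or involve the key holder in every layer. We remove both costs. From learning with errors (LWE) with polynomial modulus, we construct an OML scheme in which a white-box adversary with $N$ tokens learns no more than the architecture and $N$ black-box queries reveal. The user performs one ordinary integer matrix product for each product in the model. All other work per inference, including the owner's, scales with the number of activations rather than the number of weights. If learning parity with noise (LPN) is also hard, the products keep their original precision. For networks of width $n$, the relative overhead is $O(n^{-1+\varepsilon})$ for any $\varepsilon>0$. We also show that the earlier construction from indistinguishability obfuscation is insecure when inputs are bound by a fixed one-way hash.

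## 1 Introduction

Running an AI model locally keeps the user's data private, but it usually hands over the owner's weights. Cheng et al. [1] proposed OML (Open-access, Monetizable, and Loyal) model serving to resolve this conflict, and they measure a scheme by its fidelity, protection and overhead. This paper obtains exact fidelity, optimal protection and vanishing overhead together.

### 1.1 The Overhead Problem

Three lines of work come closest.

**Obfuscation**: The main positive theorem of [1] asserts that indistinguishability obfuscation (iO) and signatures give extraction and forgery resistance. Its overhead is that of general-purpose iO. The assertion also needs correction. No scheme protects a model that is learnable from its answers, and the proposed construction can fail even for unlearnable models (Theorem 3).

**Reusable garbling**: Goldwasser et al. [2] built token-based obfuscation from LWE, and later work improved its parameters [3, 4]. Feasibility without iO is therefore known, and these schemes have short tokens. However, the user evaluates the whole model homomorphically, which multiplies its cost by a polynomial in the security parameter. Succinct garbling [5] also spends cryptographic work on every gate.

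**Interactive delegation**: Trapdoored matrices [6, 7] and secret dual codes [8] let an untrusted machine multiply hidden matrices at nearly native speed. Maverick [9] applies such masks to language models. Here the key holder computes the nonlinear layers, so it must be contacted at every layer.

To our knowledge, no earlier provable scheme for multilayer networks combines one exchange per inference, owner work sublinear in the model size, and even constant overhead for the user.

### 1.2 Our Contributions

**Core contribution.** We make the cost of provable OML *additive*, and proportional to the activations alone.

1. **Vanishing overhead**: The user makes the model's own matrix products, on masked operands, plus lower-order work (Theorems 1 and 2).
2. **Optimal security**: Extraction is as hard as black-box learning with the same number of queries. This holds for any polynomial number of adaptive, malicious requests (Corollary 1).
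3. **Limits**: Our token length is nearly optimal in the worst case, and a fixed one-way hash cannot serve as the binding map (Theorem 3).

### 1.3 Significance and Scope

For wide networks, provable white-box protection asymptotically costs the user no slowdown. We do not optimize the dependence on the security parameter and make no claim of practicality. The architecture is public. For very deep networks, or those with short inputs and outputs, reusable garbling still has shorter tokens.

## 2 The OML Primitive: Definitions and Results

### 2.1 Models and Costs

Let $\lambda$ be the security parameter. Model sizes and moduli are bounded by an arbitrary polynomial in $\lambda$. The letter $C$ denotes absolute constants that **do not depend on that polynomial**. Bounds hold for large $\lambda$, on a RAM with $O(\log\lambda)$-bit words.

**Definition 1 (Tensor model).** A tensor model $M$ is a circuit on bit strings with two kinds of gates.

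- A *Boolean gate* has fan-in two and a secret truth table.
- A *matrix gate* maps $U\in\mathbb Z_p^{a\times b}$ and $V\in\mathbb Z_p^{b\times c}$ to $UV\bmod p$, with entries carried in binary. In a *weight gate*, $U$ is a secret constant. In a *product gate*, both operands come from wires.

The *architecture* is everything except the weights and truth tables. The *activation size* is
$$S=\#\{\text{input bits, output bits, Boolean gates}\}+\sum_{\text{weight gates}}(a+b)c+\sum_{\text{product gates}}(ab+bc+ac).$$

Boolean gates cover biases, rescaling and nonlinearities, and product gates cover attention. An integer-quantized network fits by taking $p$ larger than twice its largest accumulator magnitude.

A *kernel call* is a matrix product over the integers. Plain evaluation makes one kernel call per matrix gate, on entries in $[0,p)$, and reduces the result modulo $p$. Overhead is measured against this evaluation.

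**Definition 2 (OML scheme).** The algorithm $\mathrm{OMLize}(M)$ outputs a public artifact $M_{\rm oml}$, which specifies a binding map $h$, and a secret key $k_{\rm own}$. A user sends a request $\xi=h(x;\rho)$, made with coins $\rho$, and receives a token $\tau=\sigma(\xi,k_{\rm own})$. The scheme has *exact fidelity* if $M_{\rm oml}(x,\rho,\tau)=M(x)$ always.

This is the syntax of [1], with the coins of the commitment made explicit.

### 2.2 Security Guarantees and Adversarial Model

**Adversary model.** Adversaries and distinguishers are polynomial-size circuits. The adversary holds $M_{\rm oml}$ and adaptively submits arbitrary strings as requests. The map $h$ is generated with a trapdoor that defines an efficient map $\mathrm{Ext}$ satisfying $\mathrm{Ext}(h(x;\rho))=x$ for all $x,\rho$. An accepted request $\xi$ *authorizes* the input $\mathrm{Ext}(\xi)$. The trapdoor is used only in the analysis.

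**Security goals.** The two games of [1] draw a challenge $x^*$ from an efficiently samplable distribution. The adversary can win only if $x^*$ was not authorized.

- In the *extraction* game, it outputs a circuit $M'$ before seeing $x^*$, and wins if $M'(x^*)$ is close to $M(x^*)$.
- In the *forgery* game, it sees $x^*$, outputs $(\rho,\tau)$, and wins if $M_{\rm oml}(x^*,\rho,\tau)$ is close to $M(x^*)$.

Closeness is efficiently testable, and $\bot$ is close to no output. For extraction we prove a stronger property.

**Requirement (Simulation security).** There is an efficient simulator that receives only the architecture, produces an artifact, and answers each request with at most one query to $M$. For every $M$, the simulated view together with the list of queries is indistinguishable from the real view together with the list of authorized inputs.

### 2.3 Theoretical Guarantees and Limits

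We state three theorems. Appendix A gives the precise assumptions and all proofs.

First, LWE alone confines the cryptographic cost to the activations.

**Theorem 1 (OML with additive overhead).** Assume LWE with polynomial modulus. There is an OML scheme for all tensor models with the following properties.

1. It has exact fidelity and simulation security, and forgery succeeds with negligible probability.
2. Evaluation makes one kernel call per matrix gate, with the same dimensions and $O(\log\lambda)$-bit entries. It uses at most $S\lambda^C$ further operations.
3. The owner is stateless. Its key size, its time per token and the token length are at most $S\lambda^C$.
4. The artifact has one word per weight and at most $S\lambda^C$ further bits.
5. A request takes time $|x|\lambda^C$. If $h$ is honestly generated and its trapdoor is erased, requests computationally hide their inputs from the owner.

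Second, LPN removes the increase in word length.

**Theorem 2 (Native precision).** Assume also low-noise LPN over $\mathbb Z_p$. Then Theorem 1 holds with all published weights and all kernel operands in $[0,p)$, except that the owner's key has $O(1)$ additional words per weight.

The protected model thus uses the same kernel as the plain model, however that kernel is implemented.

**Corollary 1 (Optimal extraction resistance).** In both schemes, every extraction adversary making $N$ requests yields an efficient learner that knows only the architecture, makes at most $N$ queries to $M$, and has the same success probability up to a negligible term. Conversely, every such learner yields an equally successful attack on any scheme with exact fidelity.

**Corollary 2 (Vanishing overhead).** Fix $\varepsilon>0$. Consider networks with $D\le\mathrm{poly}(n)$ dense $n\times n$ layers, modulus $p\le\mathrm{poly}(n)$, and $\mathrm{polylog}(n)$ Boolean gates per neuron. Under the assumptions of Theorem 2, they have an OML scheme, secure against $\mathrm{poly}(n)$-size adversaries, with
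$$\epsilon_{\rm utility}=0,\qquad \epsilon_{\rm overhead}=O(n^{-1+\varepsilon}).$$
The owner's time per token and the token length are $O(Dn^{1+\varepsilon})$, while the model has $Dn^2$ weights.

Third, neither the tokens nor the binding map can be simplified freely.

**Theorem 3 (Limits).** Assume one-way functions.

(a) For every polynomially bounded $m$, there is an architecture with $S\le m\lambda^C$ on which every simulation-secure scheme with exact fidelity has token length at least $m$.

(b) Let $h$ be a fixed one-way function on $2\lambda^2$-bit inputs. There are distributions of models and challenges for which efficient black-box learners predict $M(x^*)$ with negligible probability, yet an efficient adversary recovers $M$ from every scheme with binding map $h$ and exact fidelity.

**Implications.** Part (a) shows that our token length is optimal as a function of $S$, up to a factor $\lambda^C$. Part (b) breaks the iO construction of [1] for such $h$, whichever obfuscator is used. It is the reason that our binding map is extractable.

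## 3 Road to Native Speed: From Building Blocks to a Scheme

Garbled circuits can mask two operands, and the user can multiply the masked matrices $\hat U,\hat V$ at native speed. The difficulty is the way back. Without contacting the owner, the user must obtain garbled input labels for $Z=\hat U\hat V$ and for no other matrix.

We use a hash $H$ that is **linear over the integers**. A small garbled circuit can then compute
$$HZ=(H\hat U)\hat V$$
without computing $Z$, and encrypt the labels against this digest. An entry of $Z$ has too many possible values to list, so we release labels according to its residues modulo small primes.

This way of forcing the user to supply the correct product is the new step. Its ingredients have the following origins.

- Chaining garbled circuits through encryption to a digest comes from [10, 11]. See [12] for related label transfer.
- Our locks adapt the tree-based laconic encryption of [13]. Linear lattice digests appear in [14, 15], and residue encodings for garbling appear in [16].
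- The LPN masks are those of [6, 7], reparameterized. The LWE masks use the precomputed hint of [17].
- The request layer is a standard style of lattice oblivious transfer; compare [18].

### 3.1 Building Blocks

**Garbling.** We use Yao's scheme [19] applied to a universal circuit [20]. It garbles a circuit of size at most $s$ in time $s\lambda^C$, producing two $\lambda$-bit labels per input wire. The labels corresponding to the actual input are called *active*. They always yield the correct output, in time $s\lambda^C$. For any circuit and input chosen before garbling, the garbled circuit and active labels can be simulated from $s$, the input length and the output.

**Lemma 1 (Residue locks).** Assume LWE. Let $a\ge1$ and $\beta\ge2$ be polynomially bounded, and let $\mathcal P$ be the shortest initial list of primes whose product exceeds $\beta$. There is a random public key of at most $\lambda^C$ bits, defining a matrix $H\in\mathbb Z^{\lambda^2\times a}$ with polynomially bounded entries, and a randomized algorithm $\mathrm{Lock}$ of circuit size $\lambda^C$. For $z\in\{0,\dots,\beta\}^a$, $i\le a$, $\ell\in\mathcal P$, $v\in\mathbb Z_\ell$ and a bit $\mu$:

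1. The digest $Hz$ and an auxiliary tree are computable in time and circuit size $a\lambda^C$.
2. If $z_i\equiv v\pmod\ell$, then $\mu$ is always recoverable from $\mathrm{Lock}(Hz,i,\ell,v,\mu)$ and the tree, in time $\lambda^C$.
3. Otherwise the locks of $0$ and $1$ are indistinguishable, even if the distinguisher chooses $z,i,\ell,v$ after seeing the key.

Strings are locked bit by bit.

**Lemma 2 (Masks).** Consider a matrix gate that contributes $s$ to $S$. There are polynomially bounded integers $q_1,q_2,\Delta_1,\Delta_2$ and random masks $R,R'$ defining
$$\hat U=(\Delta_1U+R)\bmod q_1,\qquad \hat V=(\Delta_2V+R')\bmod q_2 .$$
The mask of a weight is drawn once at setup. The other masks are drawn for each token.

1. The masks for any polynomial number of tokens are jointly pseudorandom.
2. In time $s\lambda^C$, the owner can draw a token's masks and build a circuit that always maps the non-weight operands and the integer product $\hat U\hat V$ to $UV\bmod p$.

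This holds under LWE with $s\lambda^C$ bits of owner storage. It holds under LPN with $q_1=q_2=p$ and, for a weight gate, $O(ab)$ further words of storage.

**Lemma 3 (Requests).** Assume LWE. There is a computationally hiding binding map $h$ with an extractor $\mathrm{Ext}$, a public acceptance test that honest requests always pass, and an algorithm that answers a request with a pair of $\lambda$-bit strings for each input bit. All of these run in time $|x|\lambda^C$.

1. A user who sent $h(x;\rho)$ always recovers the strings selected by the bits of $x$.
2. With overwhelming probability over $h$, for every accepted $\xi$, the answer statistically hides the strings not selected by $\mathrm{Ext}(\xi)$.

### 3.2 The Construction

**Algorithm 1: OMLize.**

1. Generate $h$ and a signature key pair.
2. For each matrix gate, run the setup of Lemma 2, and draw a key of Lemma 1 with $\beta=bq_1q_2$.
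3. Publish the architecture, $h$, the verification key, the lock keys and the masked weights $\hat U$.
4. Keep the signing key, the truth tables, the storage of Lemma 2, and $H\hat U$ for each weight gate. Also keep the public data other than the masked weights.

A token consists of garbled circuits called *steps*, arranged in topological order and padded to sizes fixed by the architecture. A step *forwards* a bit by outputting the corresponding label of every later input wire that reads that bit.

- The *input step* reads $x$ and forwards its bits.
- Each *Boolean step* evaluates one Boolean gate and forwards the result.
- Each matrix gate has a *Send* step followed by a *Receive* step.
  - *Receive* reads the non-weight operands and the residues $Z_{ik}\bmod\ell$, for all $i,k$ and $\ell\in\mathcal P$. It reconstructs $Z$ by the Chinese remainder theorem, applies Lemma 2(2), and forwards $UV\bmod p$. Let $\Lambda_{i,k,\ell,v}$ be its input labels that give residue $(i,k,\ell)$ the value $v$.
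  - *Send* reads the non-weight operands and outputs their masked forms. It computes the columns $d_k$ of $(H\hat U)\hat V$. For all $i,k,\ell,v$ it outputs $\mathrm{Lock}(d_k,i,\ell,v,\Lambda_{i,k,\ell,v})$, using independent hardwired coins.
- The *output step* reads the model's output bits and outputs them in the clear.

**Algorithm 2: Token issuance.**

1. Return $\bot$ if $\xi$ is not accepted.
2. Draw the masks and garble the steps from last to first.
3. Answer $\xi$ with the label pairs of the input step.
4. Return the answer, the garbled steps, and a signature on $\xi$ together with both.

**Algorithm 3: Evaluation.**

1. Return $\bot$ unless the signature is valid with $\xi=h(x;\rho)$.
2. Recover the input labels and evaluate the steps in order.
3. After each Send step, compute $Z=\hat U\hat V$ by one kernel call. Build the tree of each column, and open the locks with $v=Z_{ik}\bmod\ell$.

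**Remark.** The owner can enforce a policy on hidden inputs by including it in $M$. If input privacy is not needed, $h$ can be the identity and the owner sends the active input labels directly. No trusted generation of $h$ is then required.

**Synthesis.** The table compares costs per inference for the networks of Corollary 2.

| Construction | Exchanges | Key holder's work | Evaluator's work |
|---|---|---|---|
| Fresh garbling [5, 19] | 1 | $Dn^2\,\mathrm{poly}(\lambda)$ | $Dn^2\,\mathrm{poly}(\lambda)$ |
| Reusable garbling [2–4], at best | 1 | $n\,\mathrm{poly}(\lambda)$ | $Dn^2\,\mathrm{poly}(\lambda)$ |
| Interactive delegation [6–9] | $D$ | $O(Dn^{1+\varepsilon})$ | $(1+o(1))\times$ plain |
| **Theorem 2** | **1** | $O(Dn^{1+\varepsilon})$ | $(1+O(n^{-1+\varepsilon}))\times$ plain |

## 4 Conclusion

OML with optimal extraction resistance needs neither obfuscation nor cryptographic work for each multiplication. It remains open to reduce the factor $\lambda^C$ to a practical size, and to keep the overhead vanishing with tokens whose length depends only on the input and output lengths.

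## References

[1] Z. Cheng et al. OML: A primitive for reconciling open access with owner control in AI model distribution. arXiv:2411.03887.

[2] S. Goldwasser, Y. Kalai, R. A. Popa, V. Vaikuntanathan, N. Zeldovich. Reusable garbled circuits and succinct functional encryption. STOC 2013.

[3] D. Boneh et al. Fully key-homomorphic encryption, arithmetic circuit ABE and compact garbled circuits. Eurocrypt 2014.

[4] Y.-C. Hsieh, H. Lin, J. Luo. Attribute-based encryption for circuits of unbounded depth from lattices. FOCS 2023.

[5] Y. Ishai, H. Li, H. Lin. A unified framework for succinct garbling from homomorphic secret sharing. Crypto 2025.

[6] M. Braverman, S. Newman. Sublinear-overhead secure linear algebra on a dishonest server. arXiv:2502.13060.

[7] V. Vaikuntanathan, O. Zamir. Improving algorithmic efficiency using cryptography. arXiv:2502.13065.

[8] F. Benhamouda et al. Encrypted matrix-vector products from secret dual codes. ePrint 2025/858.

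[9] B. Merbaum et al. Maverick: Private and verifiable LLM inference made practical via matrix-vector multiplication delegation. arXiv:2609.10264.

[10] C. Cho et al. Laconic oblivious transfer and its applications. Crypto 2017.

[11] N. Döttling, S. Garg. Identity-based encryption from the Diffie–Hellman assumption. Crypto 2017.

[12] M. Dietz, H. Li, H. Lin. TinyLabels: How to compress garbled circuit input labels, efficiently. Eurocrypt 2025.

[13] N. Döttling et al. Efficient laconic cryptography from learning with errors. Eurocrypt 2023.

[14] C. Papamanthou, E. Shi, R. Tamassia, K. Yi. Streaming authenticated data structures. Eurocrypt 2013.

[15] D. Abram, G. Malavolta, L. Roy. Succinct oblivious tensor evaluation and applications. STOC 2025.

[16] B. Applebaum, Y. Ishai, E. Kushilevitz. How to garble arithmetic circuits. FOCS 2011.

[17] A. Henzinger et al. One server for the price of two: Simple and fast single-server private information retrieval. USENIX Security 2023.

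[18] C. Peikert, V. Vaikuntanathan, B. Waters. A framework for efficient and composable oblivious transfer. Crypto 2008.

[19] Y. Lindell, B. Pinkas. A proof of security of Yao's protocol for two-party computation. J. Cryptology, 2009.

[20] L. Valiant. Universal circuits. STOC 1976.

[21] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.

[22] C. Peikert, S. Shiehian. Noninteractive zero knowledge for NP from (plain) learning with errors. Crypto 2019.

[23] S. Agrawal, S. Gorbunov, V. Vaikuntanathan, H. Wee. Functional encryption: New perspectives and lower bounds. Crypto 2013.

[24] B. Barak et al. On the (im)possibility of obfuscating programs. J. ACM, 2012.

## A Proofs for Sections 2.3 and 3

**Standing assumptions.** Let $\chi$ be the discrete Gaussian of parameter $2\sqrt\lambda$, truncated to $[-\lambda,\lambda]$.

- *LWE* [21]. For all polynomially bounded $m$ and $Q$, the pair $(A,\mathbf sA+\mathbf e)$ is pseudorandom. Here $A\in\mathbb Z_Q^{\lambda\times m}$ and $\mathbf s\in\mathbb Z_Q^\lambda$ are uniform, and $\mathbf e\leftarrow\chi^m$.
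- *Low-noise LPN.* For every constant $j\ge1$ and $k=\lambda^j$, the pair $(P,P\mathbf s+\mathbf e)$ is pseudorandom. Here $P\in\mathbb Z_p^{\lambda k\times k}$ and $\mathbf s\in\mathbb Z_p^k$ are uniform. The vector $\mathbf e$ is *sparse noise*: it is uniform on a random set of $\lambda^2$ positions and zero elsewhere. This is exact-weight LPN with noise rate $k^{-(1-1/j)}$.

By a hybrid argument, both extend to polynomially many independent secrets with one matrix. We ignore negligible sampling errors, and samplers never leave the intended support.

We use four standard consequences of LWE: garbling; perfectly correct unforgeable signatures, costing $\lambda^C$ per message bit; perfectly correct public-key encryption [21]; and multi-theorem noninteractive zero-knowledge proofs for NP with statistical soundness, using a reference string [22]. The proofs can be made perfectly complete by sending the witness in the negligible event that a proof fails to verify.

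**Fact (Hiding a small error).** Let $\eta$ be an integer function of a random variable $X$, with $|\eta|\le\Gamma$. Let $f$ be an independent uniform integer in $[-2\Gamma,2\Gamma]$. Call the draw *good* if $|f+\eta|\le\Gamma$. It is good with probability greater than $1/2$, independently of $X$. Given that it is good, $f+\eta$ is uniform on $[-\Gamma,\Gamma]$ and independent of $X$.

Indeed, for every value of $X$, each of these $2\Gamma+1$ outcomes has probability exactly $1/(4\Gamma+1)$.

### A.1 Proof of Lemma 1 (Residue locks)

**Parameters.** Let $L\ge1$ be least with $\lambda^{L+2}\ge a$, so that $L=O(1)$. Put
$$\Gamma=L\beta\lambda^{3L+1},\qquad Q=8\Gamma\prod_{\ell\in\mathcal P}\ell .$$
By Chebyshev's estimate, the primes in $\mathcal P$ are $O(\log\beta)$. By minimality their product is $O(\beta\log\beta)$. Hence $Q$ is polynomially bounded, and $Q<2^\lambda$.

The key is a uniform $A\in\mathbb Z_Q^{\lambda\times\lambda^3}$. Writing its entries in binary gives $A=G\bar A$, where $\bar A\in\{0,1\}^{\lambda^2\times\lambda^3}$ and $G=I_\lambda\otimes(1,2,\dots,2^{\lambda-1})$.

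**The digest.** Pad $z$ with zeros and cut it into $\lambda^L$ vectors of length $\lambda^2$. These are the values at the leaves of a complete $\lambda$-ary tree of height $L$. The *block* $\mathbf b$ of an internal node is the concatenation of its children's values. Its *value* is $\bar A\mathbf b$, computed over the integers with no reduction.

Define $Hz$ as the value of the root. This map is linear. Values at height $j$ have entries at most $\beta\lambda^{3j}$, which is polynomially bounded. The tree has $O(a)$ internal nodes, and part 1 follows.

Let $\mathbf b_1,\dots,\mathbf b_L$ be the blocks on the path from coordinate $i$ to the root. There are a unit row vector $\pi$ and selection matrices $\Pi_j$, depending only on $i$, such that
$$\pi\mathbf b_1=z_i,\qquad \Pi_j\mathbf b_j=\bar A\mathbf b_{j-1}\quad(2\le j\le L),\qquad \bar A\mathbf b_L=Hz .$$

**Locking.** Let $d$ be the given digest and put $\Delta=Q/\ell$. Split $\mu$ into $\lambda$ random additive shares in $\mathbb Z_\ell$. For each share $m$, independently draw uniform $\delta\in\mathbb Z_\ell$, uniform rows $\mathbf s_j\in\mathbb Z_Q^\lambda$, rows $\mathbf e_j\leftarrow\chi^{\lambda^3}$, and a uniform integer $f\in[-2\Gamma,2\Gamma]$. Output, modulo $Q$,
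$$\begin{aligned}
\mathbf c_1&=\mathbf s_1A+\mathbf e_1+\Delta\delta\pi,\\
\mathbf c_j&=\mathbf s_jA+\mathbf e_j-\mathbf s_{j-1}G\Pi_j\qquad(2\le j\le L),\\
w&=\mathbf s_LGd+\Delta(m+\delta v)+f .
\end{aligned}$$

**Opening.** Suppose $d=Hz$. Since $G\Pi_j\mathbf b_j=A\mathbf b_{j-1}$ and $Gd=A\mathbf b_L$, the terms containing the $\mathbf s_j$ telescope:
$$w-\sum_j\mathbf c_j\mathbf b_j=\Delta\big(m+\delta(v-z_i)\big)+f+\eta,\qquad \eta=-\sum_j\mathbf e_j\mathbf b_j. \tag{1}$$
We have $|\eta|\le L\cdot\lambda^3\cdot\lambda\cdot\beta\lambda^{3(L-1)}=\Gamma$. Thus $|f+\eta|\le3\Gamma<\Delta/2$, and rounding gives $m+\delta(v-z_i)\bmod\ell$. If $z_i\equiv v$, this recovers every share, which proves part 2.

**Hiding.** Suppose $z_i\not\equiv v$. By the Fact, we may first sample which shares have good draws. Except with probability $2^{-\lambda}$, one of them does. Fix the first such share. The others can be generated efficiently from $A$ and $z$, conditioned on their status.

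For the fixed share, (1) lets us generate $w$ equivalently as
$$w=\sum_j\mathbf c_j\mathbf b_j+\Delta\big(m+\delta(v-z_i)\big)+f',$$
where $f'$ is independent and uniform on $[-\Gamma,\Gamma]$. Now $(\mathbf s_L,\mathbf e_L)$ is used only to form $\mathbf c_L$, so LWE lets us replace $\mathbf c_L$ by a uniform vector. After that, $(\mathbf s_{L-1},\mathbf e_{L-1})$ is used only in $\mathbf c_{L-1}$, and we continue down to $\mathbf c_1$. These LWE challenges do not depend on $z,i,\ell,v$, which may therefore be chosen after $A$.

At the end, $\delta$ occurs only in $m+\delta(v-z_i)$. As $\ell$ is prime and $v-z_i\not\equiv0$, this is uniform modulo $\ell$. The output for the fixed share is then independent of $m$, and the other $\lambda-1$ shares are independent of $\mu$. ∎

### A.2 Proof of Lemma 2 (Masks)

**From LWE.** Put
$$\Delta_1=3bp\lambda,\qquad q_1=p\Delta_1,\qquad \Delta_2=3bq_1\lambda,\qquad q_2=q_1\Delta_2 .$$
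Let $R=P_1K_1+E_1$ and $R'=P_2K_2+E_2$. Here $P_i,K_i$ are uniform modulo $q_i$ with inner dimension $\lambda$, and the $E_i$ have entries from $\chi$. For a weight gate, $P_2$ is also fixed at setup, and the owner stores $P_1,K_1,P_2$ and $\hat UP_2$. Part 1 is LWE with many secrets.

To unmask $Z=\hat U\hat V$, compute
$$Z-(\hat UP_2)K_2\equiv\Delta_2\hat UV+\hat UE_2\pmod{q_2}.$$
The last term has entries of magnitude at most $bq_1\lambda<\Delta_2/2$, so rounding gives $Y=\hat UV\bmod q_1$. Next compute
$$Y-P_1(K_1V)\equiv\Delta_1UV+E_1V\pmod{q_1}.$$
The last term has entries of magnitude at most $bp\lambda<\Delta_1/2$, so rounding gives $UV\bmod p$. Both steps take $O(s\lambda)$ arithmetic operations. For a product gate, this also covers forming $\hat U$ and $\hat UP_2$.

**From LPN.** Put $q_1=q_2=p$ and $\Delta_1=\Delta_2=1$. Then
$$UV\equiv Z-R\hat V-UR'\pmod p, \tag{2}$$
so it suffices to make the last two products cheap.

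Define distributions $\mathcal D_j$ on $\lambda^j\times\lambda^j$ matrices. Let $\mathcal D_1$ be uniform. A sample of $\mathcal D_{j+1}$ is $PK+E$, where $P$ is a column of $\lambda$ independent $\mathcal D_j$ blocks, $K$ is a row of $\lambda$ such blocks, and the columns of $E$ are independent sparse noise.

For constant $j$, these distributions are pseudorandom by induction: replace $P$ and $K$ by uniform matrices, then apply LPN to the columns. The cost $t_j$ of multiplying a vector by a sample, on either side, satisfies
$$t_1=O(\lambda^2),\qquad t_{j+1}\le2\lambda t_j+O(\lambda^{j+3}).$$
Hence $t_j=O(\lambda^{j+2})$. Sampling the multiplication circuit obeys the same recurrence, up to a factor $\lambda^C$.

Let $R$ be the top-left $a\times b$ corner of the smallest sample that is large enough. Multiplying a vector by $R$ costs $O((a+b)\lambda^3)$, so $R\hat V$ costs $O(s\lambda^3)$. Writing out $R$ takes $\min(a,b)$ such multiplications, which cost $O(ab\lambda^3)$. For a product gate, choose $R'$ in the same way. All costs are then $O(s\lambda^3)$.

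For a weight gate, $UR'$ must be found without reading all of $U$. Let $J\ge1$ be least with $\lambda^J\ge b$. At setup, draw $P_1,\dots,P_{J-1}$, where $P_j$ is a column of $\lambda$ independent $\mathcal D_j$ blocks. Each column of $R'$ consists of the first $b$ coordinates of a fresh vector $\mathbf r_J$, where
$$\mathbf r_1=\mathbf e_1\text{ is uniform in }\mathbb Z_p^\lambda,\qquad \mathbf r_{j+1}=P_j\mathbf r_j+\mathbf e_{j+1},$$
and $\mathbf e_{j+1}$ is sparse noise. Generating a column takes time $b\lambda^C$. To see that all columns are jointly pseudorandom, make the $P_j$ uniform and apply LPN for $j=1,\dots,J-1$ in turn.

Pad $U$ with zero columns to width $\lambda^J$. The owner stores the tables $W_j=UP_{J-1}\cdots P_j$, with $W_J=U$. Omitting the padding, they take $O(ab)$ words. Then
$$U\mathbf r_J=\sum_{j=1}^JW_j\mathbf e_j$$
reads only $O(\lambda^2)$ columns of the tables. The owner computes $UR'$ in this way and hardwires it in the circuit for (2). ∎

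### A.3 Proof of Lemma 3 (Requests)

Put $Q=16\lambda^3$. The description of $h$ consists of uniform $B\in\mathbb Z_Q^{\lambda\times\lambda^2}$ and $\mathbf t\in\mathbb Z_Q^{\lambda^2}$, an encryption key, and a reference string for proofs. For each bit $x_i$, the request contains:

- an encryption of $x_i$;
- a row $\mathbf u=\mathbf sB+\mathbf e+x_i\mathbf t$, with a fresh LWE secret and error;
- a proof that both have this form for the same bit, with $\|\mathbf e\|_\infty\le\lambda$.

A request is accepted if all its proofs verify, and $\mathrm{Ext}$ decrypts the bits. Hiding follows by simulating the proofs, replacing the plaintexts by zero, and applying LWE.

To transfer a bit under choice $v\in\{0,1\}$ at position $i$, split it into $\lambda$ XOR shares. For each share $m$, draw uniform $\mathbf r\in\{0,1\}^{\lambda^2}$ and $f\in[-2\lambda^3,2\lambda^3]$. Send $B\mathbf r$ and
$$(\mathbf u-v\mathbf t)\mathbf r+f+mQ/2=\mathbf s(B\mathbf r)+(x_i-v)\mathbf t\mathbf r+(f+\mathbf e\mathbf r)+mQ/2 .$$
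If $v=x_i$, the user recovers $m$, because $|f+\mathbf e\mathbf r|\le3\lambda^3<Q/4$.

With overwhelming probability over $h$, two things hold. By statistical soundness, every accepted request has the stated form with $x=\mathrm{Ext}(\xi)$. By the leftover hash lemma, $(B\mathbf r,\mathbf t\mathbf r)$ is statistically close to uniform. That lemma applies because distinct binary vectors differ by a unit in some coordinate, and $\lambda^2-(\lambda+1)\log_2Q\ge4\lambda$.

Suppose $v\ne x_i$. By the Fact with $\Gamma=\lambda^3$, some share has a good draw except with probability $2^{-\lambda}$. For that share, $f+\mathbf e\mathbf r$ is independent of $\mathbf r$, so the term $\pm\mathbf t\mathbf r$ statistically hides $m$. This hides the transferred bit. ∎

### A.4 Proof of Theorems 1 and 2 (Additive overhead and native precision)

Use Algorithms 1–3, with the LWE masks for Theorem 1 and the LPN masks for Theorem 2.

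**Fidelity.** We show by induction that the user obtains the active labels of every step. Lemma 3 gives those of the input step, and forwarding gives those of all model wires. At a matrix gate, the entries of $Z$ lie in $[0,\beta]$, and by linearity $d_k$ is the digest of its $k$-th column. Lemma 1(2) therefore releases the labels of the true residues. These residues determine $Z$, and Lemma 2(2) gives $UV\bmod p$.

**Cost.** Model wires are read $O(S\log p)$ times in total, so all forwarding has circuit size $S\lambda^C$.

Consider a matrix gate that contributes $s$ to $S$. For a weight gate, $H\hat U$ is stored and has $\lambda^2b$ entries. For a product gate, computing it costs $ab\lambda^C$. Multiplying it by $\hat V$ costs $bc\lambda^C$. The locks and the Chinese remaindering cost $ac\lambda^C$, since all the primes are $O(\log\lambda)$. Together with Lemma 2, this shows that both steps can be built in time $s\lambda^C$.

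Steps contain the labels of later steps but not their garblings. Garbling therefore multiplies the total size by $\lambda^C$ only once. Besides checking the signature and evaluating the steps, the user makes one kernel call per matrix gate and spends $ac\lambda^C$ on its trees and locks. The bounds on the key, the artifact and the requests follow directly from Lemmas 1–3.

**Simulating one token.** Let $\xi$ be accepted and put $x=\mathrm{Ext}(\xi)$. Define a procedure $\mathrm{SimTok}$ that uses only the public data, the signing key, $\xi$, $x$, $M(x)$ and the masked operands. It visits the steps from last to first. For each, it runs the garbling simulator to obtain a garbled circuit and one label per input wire. It prescribes the following outputs.

- The output step outputs $M(x)$.
- An input, Boolean or Receive step outputs the labels already produced for the wires that read its results.
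- A Send step outputs its masked operands and fresh locks under the digests $(H\hat U)\hat V$. A lock with $v\equiv(\hat U\hat V)_{ik}\pmod\ell$ contains the labels already produced for that residue. All other locks contain zeros.

Finally, it answers $\xi$ with the input step's labels in the positions selected by $x$ and zeros elsewhere, and signs.

We claim that replacing one real token by the output of $\mathrm{SimTok}$, run on the true masked operands, is undetectable. The reductions may know $M$, the owner's key and the extraction trapdoor. They can thus produce all other tokens and the list of authorized inputs. Note that $x$, $M$ and the masks determine the input of every step before anything is garbled.

First, use Lemma 3(2) to replace the inactive labels in the answer by zeros. Then process the steps from first to last, maintaining this invariant:

> Before step $t$ is processed, all earlier steps are generated as in $\mathrm{SimTok}$. These steps and the answer to $\xi$ use only the active labels of steps $t,t+1,\dots$.

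Later steps contain no labels of step $t$. By the invariant, the experiment uses the garbling of step $t$ only through its garbled circuit and its active labels. We may therefore simulate these from the true output of the step.

If the step is not Send, that output consists of active labels or equals $M(x)$, so the invariant is preserved. If it is Send, its lock coins are now used only to form the locks in its output. These are fresh locks under the true digests of the columns of $Z$. By Lemma 1(3), we may replace the content of every lock with $v\not\equiv Z_{ik}\pmod\ell$ by zeros. The remaining locks contain only active labels, so the invariant is again preserved.

After the last step, the token is distributed as in $\mathrm{SimTok}$. This proves the claim.

**Simulating the whole view.** Apply the claim to each of the polynomially many requests. The resulting experiment uses the masks only by adding them to operands, and it does not use the secrets that generated them. By Lemma 2(1), we may replace all masks by independent uniform matrices.

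Each mask is added to a single operand, which is determined before that mask is used. Hence the masked weights, and the masked operands of each token, are uniform and independent of everything that precedes them.

The final experiment is our simulator. It generates $h$ with its trapdoor, the signature keys and the lock keys, and publishes uniform masked weights. On an accepted request $\xi$, it queries $M$ at $\mathrm{Ext}(\xi)$, draws uniform masked non-weight operands, and runs $\mathrm{SimTok}$.

**Forgery resistance.** A winning pair $(\rho,\tau)$ contains a valid signature on a message whose request is $\xi^*=h(x^*;\rho)$. Since $\mathrm{Ext}(\xi^*)=x^*$ was not authorized, the owner never signed such a message. Winning thus requires forging a signature. ∎

**Remark.** The simulation argument does not use unforgeability. An adversary gains nothing by deleting the signature check.

### A.5 Proof of Corollaries 1 and 2

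For Corollary 1, the learner runs the adversary against the simulator. Winning can be tested efficiently from $M$, the adversary's output and the list of inputs, so the two success probabilities differ negligibly. Conversely, an adversary can answer each query of a learner with one honest request.

For Corollary 2, plain evaluation costs $\Theta(Dn^2)$, and $S\le Dn\,\mathrm{polylog}(n)$. Take $\lambda=\lceil n^{\varepsilon/(2C)}\rceil$ in Theorem 2. Then $n$ is polynomial in $\lambda$, and $S\lambda^C=O(Dn^{1+\varepsilon})$. ∎

### A.6 Proof of Theorem 3 (Limits)

**Part (a).** We use the incompressibility argument of [23]. Let $M$ be a pseudorandom function from $\lambda$ bits to $m$ bits, with its key in the secret truth tables. It has $S\le m\lambda^C$. Suppose tokens have a fixed length of at most $m-1$, and put $N=|M_{\rm oml}|+\lambda$.

Request tokens for $N$ fixed distinct inputs, with fixed coins. The artifact and tokens total at most $Nm-\lambda$ bits, and they evaluate to the $N$ outputs. By simulation security, the same holds in the simulated experiment with overwhelming probability. It still holds when the simulator's oracle is replaced by a random function. But $Nm$ uniform bits have such a description with probability $O(2^{-\lambda})$, a contradiction.

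**Part (b).** We adapt the unobfuscatable functions of [24]. The first three bits of an input are its *tag*. Draw a uniform input $\alpha$ with tag $0$, a uniform $\gamma\in\{0,1\}^\lambda$, and pseudorandom functions $F_1,F_2,F_3$ with outputs of $1$, $\lambda$ and $\lambda$ bits. Encrypt a bit $\mu$ under a name $u$ as $(r,\mu\oplus F_1(r))$, where $r=F_2(u)$.

With inputs and outputs padded to fixed lengths, $M(x)$ is defined as follows.

- Tag 0: return $\gamma$ if $x=\alpha$.
- Tag 1: return $h(\alpha)$ and encryptions of the bits $\alpha_i$ under the names $(0,i)$.
- Tag 2: decrypt two given ciphertexts, and encrypt their NAND under the name $(1,x)$.
- Tag 3: if $\lambda$ given ciphertexts decrypt to $\gamma$, return $\alpha$, $\gamma$ and all keys.
- Tag 4: return $F_3(x)$.

In all other cases it returns zeros. Challenges are uniform inputs with tag 4.

*The attack.* One honest request gives the tag-1 answer. The adversary then submits $h(\alpha)$ as a request and obtains a token $\tau$. It writes $x\mapsto M_{\rm oml}(x,\tau)$ as a NAND circuit and evaluates it on the encrypted $\alpha$, using honest tag-2 requests. By exact fidelity, the result encrypts $\gamma$. One tag-3 request then reveals $M$.

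*Unlearnability.* Let $M^\circ$ agree with $M$, except that it returns zeros on tags 0 and 3. Run a learner with oracle $M^\circ$. Its view is independent of $\gamma$, so it submits an encryption of $\gamma$ with negligible probability.

Now replace the $F_i$ by random functions. Each new ciphertext has a fresh uniform $r$, and except with negligible probability $F_1$ has not yet been evaluated there. That ciphertext is then uniform and independent of everything before it. Up to negligible error, the view can thus be generated from $h(\alpha)$ alone.

A constant fraction of all inputs have tag 0, so one-wayness implies that the learner queries $\alpha$ with negligible probability. It also predicts $F_3(x^*)$ at a fresh point with negligible probability. Both bounds carry back to the pseudorandom $F_i$.

Finally, $M$ and $M^\circ$ give the same answers until the learner queries $\alpha$ or submits an encryption of $\gamma$. Its success probability with oracle $M$ is therefore negligible as well. ∎
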